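# Keeping Track of the Tails: Which Risk Measures Fit into Finitely Many Averages?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected loss of a model can be monitored with one running average. We ask which tail-sensitive risk measures can be monitored, up to a constant factor, with finitely many. We first show that any finite system of estimating equations can do so only for risk measures equivalent to an Orlicz norm. Among Orlicz norms with a non-oscillating Young function, finitely many fixed averages suffice exactly when that function is comparable to $x^pL(\log x)$, where $L$ is constant or has power-like growth. This excludes the Kullback–Leibler risk measure, and even $L\log\log L$. For $L^p\log^\alpha L$ with $\alpha>0$, the number of averages required lies between $2/\alpha$ and $2/\alpha+3$, so finer tail corrections cost more. Under regular variation, the constant factor can be improved to $1+\varepsilon$.

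## 1 Introduction

Appendix A.6 describes the results without technical language.

One attraction of the expectation is its bookkeeping. An average can be updated as losses arrive and merged across machines, and the individual losses can then be discarded. An engineer who replaces the expectation by a tail-sensitive risk measure would like to retain this convenience.

Fröhlich & Williamson (2023) show how a desired tail sensitivity, encoded in a *fundamental function*, gives rise to Marcinkiewicz, Orlicz and Lorentz norms and to corresponding coherent risk measures. They compare tail sensitivities up to equivalence of norms. This suggests the following question.

> For which tail sensitivities is there a fixed map $\psi:[0,\infty)\to\mathbb R^k$ such that $\mathbb E\psi(X)$ determines the risk of every loss $X$ up to a constant factor?

For $L^p$, one stores $\mathbb EX^p$. A general Orlicz norm, however, requires $\mathbb E\Psi(X/\lambda)$ at a scale $\lambda$ that is unknown while the data are collected. To recover these numbers exactly for all $\lambda$, the dilates of $\Psi$ must span a finite-dimensional space. By the theorem of Levi-Civita (1913), $\Psi$ is then a linear combination of terms $x^z\log^jx$ with $j$ a nonnegative integer. One might expect the same restriction up to equivalence, but the answer is quite different.

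| Tail class | Number of averages needed |
|---|---|
| $L^p$ (includes CVaR and $\chi^2$) | $1$ |
| $L^p\log^\alpha L$, $\alpha>0$ | between $2/\alpha$ and $2/\alpha+3$ |
| $L^p\log\log L$ | $\infty$ |
| $L^p\log^\alpha L$, $\alpha<0$, $p>1$ | $\infty$ |
| $L_{\exp}$ (Kullback–Leibler) | $\infty$ |
| Lorentz or Marcinkiewicz with $\phi(t)=t^{1/p}$, $p>1$ | $\infty$, even with estimating equations |

### 1.1 Related Work

Exact versions of our question are classical for one or two statistics. Power means are the only homogeneous quasi-arithmetic means (Hardy et al., 1934), and Gini means are the only homogeneous Bajraktarević means (Aczél & Daróczy, 1963). Pasteczka (2019) grades means by the number of running sums needed to compute them exactly, and characterizes the lowest grades.

In elicitation theory, expectiles are the only elicitable coherent risk measures (Ziegel, 2016; Bellini & Bignozzi, 2015). Closest to our Section 2, Aygün et al. (2023) characterize Orlicz premia as the elicitable or identifiable return risk measures. There the statistic is one-dimensional and equals the risk. Fissler & Ziegel (2016), Frongillo & Kash (2021) and Jia (2026) bound the dimension needed to recover various functionals exactly. Lower bounds for exact recovery need not survive an equivalent renorming, whereas ours do. That Orlicz spaces are singled out by their behaviour under mixtures goes back to Montgomery-Smith & Semenov (1998).

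Our constructions rest on the snowflake curves of Assouad (1983) and the quasi-helices of Kahane (1981). Our lower bound packs spherical caps, in the spirit of Dudley (1974).

### 1.2 Contributions

We show that finite summaries force Orlicz norms, in every dimension and at every distortion (Theorem 2.2). For all Young functions, we reduce the number of averages to a matrix rank (Proposition 3.2). We turn this into an explicit classification for those that do not oscillate (Theorem 3.4). We then determine the number of averages for $L^p\log^\alpha L$ up to an additive $3$ (Theorem 3.5), and obtain arbitrarily small relative error for the associated divergence risk measures (Theorem 4.1).

### 1.3 Use in Machine Learning

Fixed averages are what a moment sketch stores (Gan et al., 2018), what one round of federated averaging returns, and what a mean-pooling layer passes on. Our results say which risks can be read from such a vector when its length may depend on neither the sample size nor the scale of the losses. Sketches that grow with the sample, such as that of Cormode et al. (2020), fall outside this model.

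### 1.4 Notation and Assumptions

We work on $[0,1]$ with Lebesgue measure. A *loss* is a nonnegative random variable with finitely many values. Let $\|\cdot\|$ be a rearrangement invariant norm, for example $\|X\|=R(|X|)$ for a law invariant coherent risk measure $R$. We write $\|P\|$ for the norm of a loss with law $P$. The fundamental function $\phi(t)=\|\chi_{[0,t]}\|$ is nondecreasing, and $\phi(t)/t$ is nonincreasing. We assume $\phi(0+)=0$, which excludes only $L^\infty$.

A *Young function* is a nonzero convex $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$. We use the Luxemburg form of its Orlicz norm,
$$\|X\|_\Psi=\inf\{\lambda>0:\mathbb E\Psi(|X|/\lambda)\le1\}.$$

A *divergence function* is a convex, lower semicontinuous $f:[0,\infty)\to[0,\infty]$ with $f(1)=0$, $f(0)<\infty$ and $f(x)/x\to\infty$. Let $g$ be its conjugate. Absorbing the radius into $f$, the divergence risk measure is
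$$R_g(X)=\sup\{\mathbb E[XZ]:Z\ge0,\ \mathbb EZ=1,\ \mathbb Ef(Z)\le1\}=\inf_{\mu\in\mathbb R,\,t>0}\mathbb E\Big[\mu+t+t\,g\Big(\frac{X-\mu}t\Big)\Big].\tag{1}$$
Its norm is equivalent to $\|\cdot\|_\Psi$ with $\Psi=g|_{[0,\infty)}$ (Dommel & Pichler, 2021; Fröhlich & Williamson, 2023, Section 3).

We write $\lesssim$ and $\asymp$ for one-sided and two-sided bounds up to positive constants.

## 2 Finite Summaries and Orlicz Norms

We begin with summaries far more general than averages.

**Definition 2.1.** A *$k$-dimensional summary* assigns a nonempty set $\Gamma(P)$ of reports to each law $P=\sum p_i\delta_{x_i}$ of a loss, in one of two ways.

**S1.** There are sets $V(\theta,x)\subseteq\mathbb R^k$ such that $\theta\in\Gamma(P)$ if and only if $0\in\sum_{p_i>0}p_iV(\theta,x_i)$. (estimating equations)

**S2.** $\Gamma$ is single-valued in $\mathbb R^k$, has convex level sets, and is continuous in $p$ for fixed $x_1,\dots,x_n$. (convex level sets)

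The summary *tracks* $\|\cdot\|$ with *distortion* $C<\infty$ if $\|P\|\le C\|Q\|$ whenever $P$ and $Q$ share a report.

Tracking is equivalent to the existence of a decoder $h$ with $h(\theta)\le\|P\|\le Ch(\theta)$ for $\theta\in\Gamma(P)$. Type S1 covers averages, quantiles, identifiable statistics and minimizers of convex losses. Type S2 covers continuous elicitable statistics.

To a fundamental function we associate the Young function
$$\Psi_\phi(x)=\sup_{0<t\le1}\frac{(x\phi(t)-1)^+}{t}.$$
The two monotonicity properties of $\phi$ give $\Psi_\phi(1/\phi(t))\le1/t\le\Psi_\phi(2/\phi(t))$. Hence the fundamental function of $\|\cdot\|_{\Psi_\phi}$ lies between $\phi/2$ and $\phi$.

**Theorem 2.2.** *If a $k$-dimensional summary tracks $\|\cdot\|$ with distortion $C$, then every loss satisfies*
$$\frac{\|X\|_{\Psi_\phi}}{C(k+1)}\le\|X\|\le2C(k+1)\|X\|_{\Psi_\phi}.$$
*Conversely, every norm equivalent to an Orlicz norm is tracked by a one-dimensional summary.*

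*Proof.* Fix $P$ and $\theta\in\Gamma(P)$. We claim that $P$ is a finite mixture of laws $P_j$ that have the report $\theta$ and at most $k+1$ atoms.

Under S1, choose $v_i\in V(\theta,x_i)$ with $\sum p_iv_i=0$. Take the $P_j$ to be the vertices of the polytope of probability vectors $q$ with $\sum q_iv_i=0$.

Under S2, the laws on the support of $P$ with report $\theta$ form a compact convex set. If a member $q$ has more than $k+1$ atoms, a small $k$-sphere centred at $q$ lies in the simplex. The Borsuk–Ulam theorem gives $v\ne0$ with $\Gamma(q+v)=\Gamma(q-v)$. By convexity of level sets, both values equal $\Gamma(q)$. So $q$ is not extreme, and the claim follows.

For $Q=\sum q_i\delta_{x_i}$ with at most $k+1$ atoms, put $m=\max_ix_i\phi(q_i)$. Monotonicity and the triangle inequality give
$$m\le\|Q\|\le(k+1)m,\qquad m/2\le\|Q\|_{\Psi_\phi}\le(k+1)m.$$
Since $\mathbb E_P\Psi_\phi(X/\lambda)$ is linear in $P$, the number $\|P\|_{\Psi_\phi}$ lies between the smallest and the largest $\|P_j\|_{\Psi_\phi}$. Each $\|P_j\|$ is within a factor $C$ of $\|P\|$, and both inequalities follow.

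For the converse, take $V(\lambda,x)=\{\Psi(x/\lambda)-1\}$ for $\lambda>0$ and $V(0,x)=\{x\}$. The unique report is $\|X\|_\Psi$. ∎

**Example 2.3.** For $\phi(t)=t^{1/p}$ with $p>1$, the Lorentz and Marcinkiewicz spaces are $L^{p,1}$ and weak $L^p$. Neither equals the Orlicz space $L^p$. Thus no finite summary tracks the spectral risk measure with $\phi(t)=\sqrt t$. A single average tracks the $\chi^2$ divergence risk measure, although the two fundamental functions are equivalent.

## 3 Tail Sensitivities from Running Averages

Solving an estimating equation may require revisiting the data. We now allow only averages fixed in advance.

**Definition 3.1.** The *averaging number* of a norm is the least $k$ such that $X\mapsto\mathbb E\psi(X)$ tracks it for some $\psi:[0,\infty)\to\mathbb R^k$. It is $\infty$ if there is no such $k$. No regularity is required of $\psi$.

This number is invariant under equivalence of norms. By Theorem 2.2 it suffices to study Orlicz norms, for which we denote it by $\kappa(\Psi)$. Logarithmic coordinates turn the unknown scale into a translation, so we put
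$$M(s)=1+\Psi(e^s).$$

**Proposition 3.2.** *Let $d$ be the least rank of a matrix $K:\mathbb Z^2\to\mathbb R$ with $K(m,n)\asymp M(m-n)$. Then $d-1\le\kappa(\Psi)\le d$. If these numbers are finite, then $M(s+1)\lesssim M(s)$.*

*Proof.* Deferred to Appendix A.1.

The matrix $K$ need not be translation invariant. This freedom is what allows us to escape the theorem of Levi-Civita. The next result, our main technical step, shows its limits.

**Theorem 3.3.** *Suppose $k=\kappa(\Psi)<\infty$.*

*(a) The limit $p=\lim_{s\to\infty}s^{-1}\log M(s)$ exists in $[1,\infty)$. For some $b<\infty$, the function $L(s)=e^{-ps}M(s)$ satisfies $1\lesssim L(s)\lesssim(1+s)^b$ on $[0,\infty)$.*

*(b) If $L$ is unbounded and comparable to a nondecreasing function, then*
$$r^{2/k}\lesssim\frac{L(rs)}{L(s)}\lesssim r^b\qquad(r,s\ge1).$$

*Proof.* Deferred to Appendix A.2.

Call $\Psi$ *non-oscillating* if, for every $p$, the function $e^{-ps}M(s)$ is comparable on $[0,\infty)$ to a monotone function. This holds whenever $\Psi$ is eventually given by a formula in powers, logarithms and exponentials.

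**Theorem 3.4.** *A non-oscillating $\Psi$ has $\kappa(\Psi)<\infty$ if and only if, for some $p\ge1$, the function $L(s)=e^{-ps}M(s)$ on $[0,\infty)$ satisfies one of the following.*

**T1.** $L\asymp1$.

**T2.** *There are $0<a\le b<\infty$ with $r^a\lesssim L(rs)/L(s)\lesssim r^b$ for all $r,s\ge1$.*

*Proof.* Suppose $\kappa(\Psi)<\infty$. If $L$ is bounded, Theorem 3.3(a) gives T1. Otherwise Theorem 3.3(b) gives T2. The converse is proved in Appendix A.3. ∎

The function $1/\Psi$ plays the role of the survival function of the reference distribution (Fröhlich & Williamson, 2023, Section 7). The admissible reference tails are therefore the Pareto tails, and those lighter than Pareto by a power-like function of $\log x$.

**Theorem 3.5.** *Let $p\ge1$, $\alpha>0$ and $\Psi(x)\asymp x^p\log^\alpha x$ for large $x$. Then*
$$\frac2\alpha\le\kappa(\Psi)\le\frac2\alpha+3.$$

*Proof.* Theorem 3.3(b) gives $r^{2/k}\lesssim r^\alpha$, which is the lower bound. The upper bound is proved in Appendix A.4. ∎

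**Example 3.6.** For $L\log L$ the lower bound is attained by $\psi(x)=(x,x\log x)$, because $1+y\log y\asymp1+\Psi(y)$. The space $L\log^{100}L$ needs at most $3$ averages, whereas expanding $\log^{100}(x/\lambda)$ would use $101$. The space $L\log^{1/100}L$ needs at least $200$, and no finite number suffices for $L\log\log L$.

**Example 3.7.** The Kullback–Leibler risk measure has $\Psi(x)=e^x-1$, which violates Theorem 3.3(a). So does $\Psi(x)\asymp x^2/\log x$, since here $L(s)\to0$. Lowering the tail sensitivity of the $\chi^2$ risk measure slightly can thus raise its averaging number from $1$ to $\infty$.

**Remark 3.8.** The lower bounds hold even if tracking is required only for losses in $[0,1]$, since their proofs need no others. They also apply to any decoder that is continuous on the convex hull of the range of $\psi$ and is correct on all empirical distributions. Indeed, rational weights are dense, and the norm is continuous in the weights because $\phi(0+)=0$.

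## 4 Application

A constant factor makes an impossibility result strong, but in practice one wants a small relative error. For the standard admissible tails this is available. Recall that $L$ is *regularly varying* with index $\alpha$ if $L(rs)/L(s)\to r^\alpha$ as $s\to\infty$, for every $r>0$.

**Theorem 4.1.** *Suppose that, for some $p\ge1$, the function $L(s)=e^{-ps}M(s)$ has a finite positive limit or is regularly varying with positive index. For every $\varepsilon>0$, finitely many averages of continuous functions track $\|\cdot\|_\Psi$ with distortion $1+\varepsilon$. The same holds for every divergence risk measure $R_g$ with $g=\Psi$ on $[0,\infty)$.*

*Proof.* Deferred to Appendix A.5.

This gives three pieces of advice.

- For CVaR and the $\chi^2$ risk measure, store $\mathbb EX^p$, with $p=1$ or $p=2$ respectively, and finitely many moments of orders in $(0,1)$. The proof shows that these achieve any prescribed relative accuracy at all scales.
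- For the Kullback–Leibler risk measure, every fixed list of averages fails on some pair of losses by an arbitrarily large factor. The statistics must adapt to the data or grow in number.
- For a spectral risk measure whose Lorentz space is not an Orlicz space, even finitely many estimating equations fail.

## 5 Conclusion

Among the norms with a given fundamental function, only those equivalent to the Orlicz norm admit a finite summary. Among non-oscillating Orlicz norms, fixed averages reach exactly the power tails and their power-like logarithmic corrections.

Some questions remain. For oscillating Young functions we have the rank criterion and Theorem 3.3(a), but no explicit list. Theorem 3.5 leaves an additive gap of $3$. We have also assumed exact arithmetic, and have not bounded the number of averages in Theorem 4.1 in terms of $\varepsilon$.

## A Appendix

### A.1 Proof of Proposition 3.2

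Let $\psi$ have $k$ coordinates and track $\|\cdot\|_\Psi$ with distortion $e^c$, where $c\in\mathbb N$. We first show that $\mathbb E\psi(X)=\mathbb E\psi(Y)$ implies
$$\mathbb E\Psi(e^{-c}X/\lambda)\le1+\mathbb E\Psi(Y/\lambda)\qquad(\lambda>0).\tag{2}$$
Put $\xi=1/(1+\mathbb E\Psi(Y/\lambda))$. Mix each of the two laws with $\delta_0$, giving the original law weight $\xi$. The resulting losses $X',Y'$ still have equal averages, and $\|Y'\|_\Psi\le\lambda$. Hence $\|X'\|_\Psi\le e^c\lambda$, which is (2).

Let $F\subset(0,1]$ be finite. There is $u\in\operatorname{span}(1,\psi_1,\dots,\psi_k)$ with
$$1+\Psi(e^{-c}x/\lambda)\le u(x)\le2+\Psi(x/\lambda)\qquad(x\in F).$$
Otherwise, Farkas' lemma gives two nonnegative measures on $F$ that agree on this span, such that the first integrates the left side to more than the second integrates the right side. They have the same positive mass, and normalizing them contradicts (2).

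Take $x=e^{m-N}$ and $\lambda=e^{n-N}$ for $|m|,|n|\le N$, and pass to an entrywise subsequential limit as $N\to\infty$. We obtain a matrix on $\mathbb Z^2$ of rank at most $k+1$ with
$$M(m-n-c)\le K(m,n)\le2M(m-n).$$
The columns indexed by $j(c+1)$, $0\le j\le k+1$, are dependent. So one of them, with index $n$, is a combination of later ones. This gives $M(m-n-c)\lesssim M(m-n-c-1)$ for all $m$. Since $M$ is monotone, $M(s+1)\lesssim M(s)$ for all real $s$. Thus $K(m,n)\asymp M(m-n)$ and $d\le k+1$.

Conversely, let $u_1,\dots,u_d$ span the columns of such a matrix. Set $\psi_i(x)=u_i(\lfloor\log x\rfloor)$ and $\psi_i(0)=0$. The averages determine $S_n(X)=\mathbb E[K(\lfloor\log X\rfloor,n);X>0]$ for every $n$, and
$$\mathbb E\Psi(X/e^{n+1})\lesssim S_n(X)\lesssim1+\mathbb E\Psi(X/e^n).$$
If $X,Y$ have equal averages and $\|Y\|_\Psi\le e^n$, then $\mathbb E\Psi(X/e^{n+1})\lesssim1$. Convexity gives $\|X\|_\Psi\lesssim e^n$. Hence $\kappa(\Psi)\le d$. ∎

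### A.2 Proof of Theorem 3.3

Let $d\le k+1$ be the least rank in Proposition 3.2. For a sufficiently large $A$, the set
$$\mathcal K=\{K:\operatorname{rank}K\le d,\ \ A^{-1}M(m-n)\le K(m,n)\le AM(m-n)\ \ \forall m,n\}$$
is nonempty. It is compact under entrywise convergence, and all its members have rank exactly $d$. The shift $(\sigma K)(m,n)=K(m+1,n+1)$ is a homeomorphism of $\mathcal K$.

**Step 1: the exponent $p$.** Write $I_l=\{l-w,\dots,l+w\}$. The sets on which the block $K(I_0,I_0)$ has rank $d$ are open, increase with $w$, and cover $\mathcal K$. By compactness we may fix one $w$ that works for all $K$.

The pseudoinverse is continuous at constant rank. By compactness and shift invariance, $K(I_l,I_l)^+$ is therefore bounded uniformly in $K$ and $l$. As this block has the same rank as $K$,
$$K(m,n)=K(m,I_l)\,K(I_l,I_l)^+\,K(I_l,n).\tag{3}$$
Together with $M(s+1)\lesssim M(s)$, this gives $M(s+t)\le A'M(s)M(t)$ for integers $s,t$. Fekete's lemma, applied to $\log(A'M)$, shows that $p$ exists and that $A'M(t)\ge e^{pt}$ for integers $t\ge1$. Hence $L\gtrsim1$. Convexity of $\Psi$ gives $p\ge1$.

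**Step 2: the upper bounds.** The sequence $\log L(t)$, $t=0,1,\dots$, is bounded below and is $o(t)$. Its least concave majorant $\ell$ is thus nondecreasing and piecewise linear, with slopes tending to $0$. It touches the sequence at $0$ and at each kink. Let $\gamma_s\ge0$ be the drop in its slope at the integer $s$.

Take a kink $t\ge d$, and put $h=\lfloor t/d\rfloor$ and
$$\Delta=2\ell(t)-\ell(t-h)-\ell(t+h)=\sum_s\gamma_s(h-|s-t|)^+.$$
The matrix $(K(t+ih,jh))_{0\le i,j\le d}$ is singular. Expand its determinant and divide by $e^{(d+1)pt}$. The diagonal term is at least $A^{-d-1}e^{(d+1)\ell(t)}$.

For any other permutation $\pi$, the displacements $i-\pi(i)$ sum to zero and take both signs. Subtracting a supporting line of $\ell$ at $t$ therefore gives
$$\sum_i\ell\big(t+(i-\pi(i))h\big)\le(d+1)\ell(t)-\Delta.$$
Since the determinant vanishes, $e^\Delta\le(d+1)!\,A^{2d+2}$.

As $h\ge t/(2d)$, the slope drops in $[t,(1+\frac1{4d})t]$ add up to $O(1/t)$. The same then holds for every real $t\ge d$, by considering the first kink in the interval. Summing over consecutive such intervals shows that the left derivative satisfies $\ell'(t)\le b/t$. After enlarging $b$, this holds for all $t>0$. Consequently
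$$\ell(rt)\le\ell(t)+b\log r\qquad(r\ge1),$$
which completes (a).

Let $t_0$ be the last kink not exceeding $t$, or $0$ if there is none. Then $\ell(t)\le\log L(t_0)+b$. Under the hypothesis of (b), which we assume from now on, it follows that $L\asymp e^\ell$. This proves the upper bound in (b).

**Step 3: removing the slower directions.** Let $V_K$ be the column space of $K$. By (3), a sequence $u\in V_K$ is determined by $u(I_0)$. This identifies $V_K$ with the range of $K(I_0,I_0)$, a continuous vector bundle over $\mathcal K$. The maps $u\mapsto u(\cdot+1)$ from $V_K$ to $V_{\sigma K}$ form a continuous invertible linear cocycle.

Choose an ergodic $\sigma$-invariant probability measure on $\mathcal K$. Oseledets' theorem (Arnold, 1998, Chapters 3–4) gives a number $\chi$ and, almost everywhere, a measurable equivariant splitting $V_K=V_K^+\oplus V_K^-$ with $V_K^+\ne0$, such that:

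- $n^{-1}\log|u(I_n)|\to\chi$ as $n\to\pm\infty$, uniformly over unit vectors $u\in V_K^+$;
- nonzero vectors in $V_K^-$ have growth rate strictly below $\chi$ as $n\to+\infty$.

The columns span $V_K$ and grow at rate $p$, so $\chi=p$. Elements of $V_K^+$ thus tend to $0$ at $-\infty$, whereas the columns stay above $1/A$. Hence
$$1\le D:=\dim V_K^+\le d-1\le k.$$

Split the $n$th column as $u_n^++u_n^-$. The measurable function $\beta(K)=\sup_{m\ge0}e^{-pm}|u_0^-(m)|$ is almost surely finite. By Birkhoff's theorem, we can fix $B$ and $K$ so that $\mathcal G=\{n\ge0:\beta(\sigma^nK)\le B\}$ has density greater than $0.9$.

Let $H=\{m\mapsto e^{-pm}u(m):u\in V_K^+\}$ and $h_n(m)=e^{-p(m-n)}u_n^+(m)$. Then $h_n\in H$, and
$$A^{-1}L(m-n)-B\le h_n(m)\le AL(m-n)+B\qquad(n\in\mathcal G,\ m\ge n).\tag{4}$$
Moreover, $\log|h(I_n)|=o(n)$ uniformly on the unit sphere of $H$.

**Step 4: choosing an interval.** Fix integers $r\ge1$ and $T\ge T_0$, and put $S=2rT$. Since $L\to\infty$, we can choose $T_0$ so that
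$$\tau:=\inf_{t\ge T}\big(A^{-1}L(t)-B\big)\quad\text{satisfies}\quad\tau\gtrsim L(T),\qquad\tau\ge4(AL(0)+B).$$
The constants in $\lesssim$ below do not depend on $r$ or $T$.

Define norms on $H$ by $\|h\|_n=\sup_{m\ge n}e^{-m/S}|h(m)|$. Their unit balls $U_n$ increase with $n$. By Step 3, $v_n=\log\operatorname{vol}U_n$ equals $Dn/S+o(n)$. The nonnegative numbers $v_{n+S}-v_n$ therefore have Cesàro mean $D$. There is thus an $n$ such that:

1. $n\in\mathcal G$;
2. $v_{n+S}-v_n\le10D$;
3. at least half of the points $n+jT$, $r<j\le2r$, lie in $\mathcal G$.

Indeed, by Markov's inequality these conditions fail on sets of upper density at most $0.1$, $0.1$ and $0.2$.

Condition 2 implies $\|\cdot\|_n\lesssim\|\cdot\|_{n+S}$. To see this, take $0\ne h\in U_{n+S}$ and put $\rho=\|h\|_n$. The sets $\frac12U_n+jh/\rho$, for integers $|j|\le\rho/2$, lie in $U_{n+S}$ and have disjoint interiors. Comparing volumes gives $\rho-1\le2^De^{10D}$.

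By John's theorem, $H$ has an inner product with $|h|\asymp e^{n/S}\|h\|_n$. For $n\le m\le n+S$ we can write $h(m)=\langle a_m,h\rangle$ with $|a_m|\lesssim1$. For $l\in\mathcal G\cap[n,n+S]$, the norm comparison, (4) and Step 2 give
$$|h_l|\lesssim e^{n/S}\|h_l\|_{n+S}\le e^{l/S}\|h_l\|_l\le\sup_{t\ge0}e^{-t/S}(AL(t)+B)\lesssim L(S).\tag{5}$$
For $n+S/2\le m\le n+S$, (4) gives $h_n(m)\gtrsim L(S)$. Hence $|a_m|\gtrsim1$ for these $m$.

**Step 5: packing caps.** Let $m_1<\dots<m_q$, with $q\ge r/2$, be the points from condition 3. Put
$$z_i=\frac{h_{m_i}}{|h_{m_i}|},\qquad\varepsilon_i=\frac{\tau}{|h_{m_i}|},\qquad\varepsilon=\min(1,\varepsilon_1,\dots,\varepsilon_q).$$
By (5), $\varepsilon\gtrsim L(T)/L(S)$. By (4),
$$\langle a_{m_i},z_i\rangle\le\varepsilon_i/4,\qquad\langle a_{m_j},z_i\rangle\ge\varepsilon_i\quad(j>i).$$
Sweep a cap of the unit ball along a segment:
$$C_i=\{\theta a_{m_i}+y:\ 1\le\theta\le2,\ |y|\le1,\ \langle y,z_i\rangle<\varepsilon/2-1\}.$$
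The functional $\langle\cdot,z_i\rangle$ is less than $\varepsilon_i-1$ on $C_i$, and at least $\varepsilon_i-1$ on $C_j$ for $j>i$. So these sets are disjoint. They all lie in a ball of bounded radius.

Each cap has volume $\asymp\varepsilon^{(D+1)/2}$ and diameter $\lesssim\varepsilon^{1/2}$. Its projection along $a_{m_i}$ therefore has measure $\gtrsim\varepsilon^{D/2}$. Since $|a_{m_i}|\gtrsim1$, we get $\operatorname{vol}C_i\gtrsim\varepsilon^{D/2}\ge\varepsilon^{k/2}$. Thus $r\varepsilon^{k/2}\lesssim1$, and so
$$L(2rT)\gtrsim r^{2/k}L(T).$$
By Step 2, changing the argument of $L$ by a bounded factor changes its value by a bounded factor. The lower bound in (b) follows for all real $r,s\ge1$. ∎

### A.3 Sufficiency in Theorem 3.4

Under T1, take $\psi(x)=x^p$. Under T2, it suffices to find a kernel
$$G(s,t)=\sum_{i=1}^ku_i(s)c_i(t)\asymp L(|s-t|)\qquad(s,t\in\mathbb R).\tag{6}$$
Indeed, put $\psi_i(x)=x^pu_i(\log x)$ and $\psi_i(0)=0$. For every $\lambda$, their span contains $(x/\lambda)^pG(\log x,\log\lambda)$. Since $y^pL(|\log y|)$ is bounded on $(0,1]$,
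$$1+(x/\lambda)^pG(\log x,\log\lambda)\asymp1+\Psi(x/\lambda).$$
As at the end of A.1, this gives $\kappa(\Psi)\le k$.

Choose an integer $q>b/2$, put $\omega=L^{1/(2q)}$, and fix $\theta\in(1,2]$. For $N\ge1$ and $0\le\rho<N$ define
$$F_\rho(s)=\sum_{j\ge0,\ j\equiv\rho\bmod N}\omega(\theta^j)\big(e^{is\theta^{-j}}-1\big),\qquad G_N(s,t)=1+\sum_\rho|F_\rho(s)-F_\rho(t)|^2.$$
The kernel $G_N$ has rank at most $2N+2$. With $u=s-t$, the $j$th term of $F_\rho(s)-F_\rho(t)$ has modulus $\tau_j(u)=\omega(\theta^j)|e^{iu\theta^{-j}}-1|$.

Let $J\ge0$ be the least integer with $|u|<\theta^{J+1}$, and put $\delta=\min(\frac a{2q},1-\frac b{2q})>0$. From T2 and $|e^{iy}-1|\le\min(2,|y|)$ we get
$$\tau_j(u)\lesssim\omega(\theta^J)\,\theta^{-\delta|j-J|}.\tag{7}$$
In particular, the series converge locally uniformly. For $|u|\ge1$ we also have $\tau_J(u)\gtrsim\omega(\theta^J)$. Hence
$$W(u):=1+\sum_{j\ge0}\tau_j(u)^2\asymp\omega(|u|)^2.$$
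The difference $G_N(s,t)-W(s-t)$ consists of cross terms with $|j-j'|\ge N$. By (7),
$$G_N(s,t)/W(s-t)\to1\quad\text{uniformly as }N\to\infty.\tag{8}$$
For large $N$, the finite-rank kernel $G_N^q$ satisfies (6). ∎

### A.4 The Upper Bound in Theorem 3.5

We construct (6) for $L(s)\asymp(1+s)^\alpha$.

**The case $\alpha<2$.** Assouad (1983, Section 4) proves that, for $0<\beta<1$ and every integer $N>1/\beta$, there is $F:[0,1]\to\mathbb R^N$ with $|F(s)-F(t)|\asymp|s-t|^\beta$. Rescaling about $1/2$ and applying the Arzelà–Ascoli theorem gives such a map on $\mathbb R$. Take $\beta=\alpha/2$ and $N=\lfloor2/\alpha\rfloor+1$. Then $1+|F(s)-F(t)|^2$ satisfies (6), with the $N+2$ functions $1,F_1,\dots,F_N,|F|^2$.

**The case $\alpha\ge2$.** Choose $\rho\ge1$ with $(1+2\rho)(1+2/\rho)=3^\alpha$. Expand each integer $n$ in base $3$ with digits $-1,0,1$, and let $z(n)$ count its nonzero digits. Adding $1$ turns the trailing ones into minus ones and raises the next digit, so $|z(n+1)-z(n)|=1$.

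Let $\nu_\pm$ have density $\rho^{\pm z(n)}$ on $[n-\frac12,n+\frac12)$. For $j\ge0$, the intervals $J_{j,n}=3^j[n-\frac12,n+\frac12)$ satisfy
$$\nu_\pm(J_{j,n})=(1+2\rho^{\pm1})^j\rho^{\pm z(n)}.$$
Thus $\nu_+(J_{j,n})\,\nu_-(J_{j,n'})\asymp3^{j\alpha}$ whenever $|n-n'|\le10$. Put $F(s)=\int_0^sd\nu_+$ and
$$G(s,t)=1+\int_t^s\big(F(u)-F(t)\big)\,d\nu_-(u),$$
with oriented integrals. The integral in $G$ is the $\nu_+\otimes\nu_-$ measure of one of the two triangles into which the diagonal cuts $I\times I$, where $I$ is the interval between $s$ and $t$.

If $3^{j+1}\le|s-t|<3^{j+2}$, then $I$ contains two adjacent intervals $J_{j,n}$ and meets at most ten. So the integral is $\asymp3^{j\alpha}$. If $|s-t|<3$, it is bounded. Hence $G$ satisfies (6), with the three functions $1$, $\int_0^sd\nu_-$ and $\int_0^sF\,d\nu_-$. ∎

### A.5 Proof of Theorem 4.1

We use two standard facts about regular variation (Bingham et al., 1987, Section 1.5). The defining limit is locally uniform in $r$, and a positive index implies T2. In both cases of the theorem, $\Psi$ is regularly varying with index $p$.

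Let $\mathcal B$ be the space of continuous $\Theta:[0,\infty)\to\mathbb R$ for which $\Theta/(1+\Psi)$ has a finite limit at infinity, with norm $\sup|\Theta|/(1+\Psi)$. Let $\mathcal B_0$ be the subspace on which this limit and $\Theta(0)$ vanish. Call $\Theta$ *reproducible* if, for every $\varepsilon>0$, some finite-dimensional space of continuous functions contains, for each $\lambda>0$, a function $u_\lambda$ with
$$|u_\lambda(x)-\Theta(x/\lambda)|\le\varepsilon\big(1+\Psi(x/\lambda)\big)\qquad(x\ge0).\tag{9}$$

**Every element of $\mathcal B$ is reproducible.** The reproducible elements form a closed subspace containing $1$ and all $x^\gamma$ with $0<\gamma<1$. These powers span a dense subspace of $\mathcal B_0$. To see this, suppose a finite signed measure $\nu$ on $(0,\infty)$ satisfies $\int x^\gamma(1+\Psi)^{-1}d\nu=0$ for all such $\gamma$. By analyticity the same holds for $\operatorname{Re}\gamma=1/2$, and uniqueness of Fourier transforms gives $\nu=0$.

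It remains to reproduce $\Psi$. If $L$ converges, then $\Psi$ differs from a multiple of $x^p$ by an element of $\mathcal B_0$, and we are done.

Otherwise, use the construction of A.3, in which $\omega$ is now regularly varying with some index $\beta\in(0,1)$. Put $\eta(y)=e^{2\beta y}|\exp(ie^{-y})-1|^2$. Local uniformity and (7) give
$$\frac{W(u)}{\omega(u)^2}-\sum_{j\in\mathbb Z}\eta(j\log\theta-\log u)\to0\qquad(u\to\infty).$$
The function $\eta$ is continuous and decays exponentially at both ends. As $\theta\downarrow1$, the sum multiplied by $\log\theta$ therefore tends to $\int\eta>0$, uniformly in $u$. So we can choose $\theta$ and $c>0$ with
$$\limsup_{u\to\infty}|cW(u)^q/L(u)-1|<\varepsilon.$$

Put $\Theta_0(x)=cx^pW(\log x)^q$. A cutoff shows that $\Psi-\Theta_0$ is within $\varepsilon$ of $\mathcal B_0$ in the weighted norm. By (8), for large $N$ the functions $c(x/\lambda)^pG_N(\log x,\log\lambda)^q$ satisfy (9) for $\Theta_0$. They lie in one finite-dimensional space and extend continuously by $0$ at $x=0$. Hence $\Psi$ is reproducible.

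**The Orlicz norm.** Let $\mathcal C\subset\mathcal B$ be compact with $\Psi\in\mathcal C$, and let $\varepsilon\le1/2$. Using a finite net, we find one finite-dimensional space that gives (9) for all $\Theta\in\mathcal C$. Let $\psi$ be a basis, and suppose $\mathbb E\psi(X)=\mathbb E\psi(Y)$. Applying (9) to $\Psi$ gives $1+\mathbb E\Psi(X/\lambda)\le3(1+\mathbb E\Psi(Y/\lambda))$. Applying it to $\Theta\in\mathcal C$ then gives
$$|\mathbb E\Theta(X/\lambda)-\mathbb E\Theta(Y/\lambda)|\le4\varepsilon\big(1+\mathbb E\Psi(Y/\lambda)\big).\tag{10}$$
Take $\Theta=\Psi$ and let $\lambda\downarrow\|Y\|_\Psi$. Convexity yields $\|X\|_\Psi\le(1+8\varepsilon)\|Y\|_\Psi$.

**The divergence risk measure.** If $f=\infty$ on $(1,\infty)$, then $R_g=\mathbb E$. Otherwise fix $z>1$ with $f(z)<\infty$, and put $\Theta_{\mu,t}(x)=\mu+t+tg((x-\mu)/t)$.

Let $\lambda>R_g(Y)$. Norm equivalence and regular variation bound $\mathbb E\Psi(Y/\lambda)$ by a constant $C_0$ depending only on $f$. By (1), there are $\mu,t$ with $\mathbb E\Theta_{\mu,t}(Y/\lambda)\le1$. The inequality $g(y)\ge\zeta y-f(\zeta)$, used for $\zeta=1,0,z$, shows that
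$$t\le1,\qquad-\frac{1+f(z)}{z-1}\le\mu\le1+f(0).$$
Since $g$ is convex and $g(0)=0$, replacing $t$ by $t+\delta$ increases $\Theta_{\mu,t}$ by at most $\delta$.

For $\mu$ in the above interval and $t\in[\delta,1+\delta]$, we have $\Theta_{\mu,t}(x)/(1+\Psi(x))\to t^{1-p}$ uniformly as $x\to\infty$. These functions therefore form a compact subset of $\mathcal B$, which does not depend on $Y$. Include them in $\mathcal C$. Then (1) and (10) give
$$R_g(X)\le\big(1+\delta+4\varepsilon(1+C_0)\big)\lambda.$$
Let $\lambda\downarrow R_g(Y)$. As $\delta$ and $\varepsilon$ can be chosen arbitrarily small, the theorem follows. ∎

### A.6 Plain Language Summary

To know the average error of a prediction system, one running total is enough. Risk measures give extra weight to large errors, and one may hope that a few running totals suffice for them too. We find out when they do. Some common risk measures can be followed as accurately as desired in this way. For others, any fixed list of totals can be identical for two systems whose risks differ enormously. Between these cases, the number of totals needed grows as the extra attention paid to large errors becomes more subtle.
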